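# Knotted quadratic choreographies

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines which knots can be traced by a choreography of $n$ particles with quadratic interactions in $\mathbb R^3$, the centre of mass being at rest. Without a gyroscopic term, only Lissajous knots occur. With any nonzero gyroscopic term and a suitable coupling, every knot occurs if $n\ge3$, and exactly the strongly positive amphicheiral knots occur if $n=2$. One lagrangian can carry any finite family of these knots, but no infinite one. Along the way we prove that every knot is a sum of three harmonic motions, whereas a sum of two is never knotted. Finally, we extend the construction to the discrete Euler–Lagrange equations.

## 1. Introduction

This paper takes up the study of quadratic choreographies begun by Ryckelynck and Smoch [14]. These authors consider a quadratic lagrangian of $n$ identical particles, its classical Euler–Lagrange equations (C.E.L.), and the discrete ones (D.E.L.) built on a scale derivative. Away from the ends of the time interval, the latter is given by
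$$\Box_{\pm\varepsilon}\mathbf x(t)=\frac1\varepsilon\sum_{j=-N}^N\gamma_j\,\mathbf x(t\pm j\varepsilon).\tag{1}$$
They give spectral conditions for all the particles to follow a single closed curve, and they draw such a curve in $\mathbb R^3$. We ask which knots this curve can form. Braids of planar Lissajous choreographies are studied in [9] and resonances of quadratic choreographies in [6], but to our knowledge the present question has not been considered.

When the centre of mass is at rest, the curve has, after a change of time unit, the form
$$\mathbf u(t)=\mathbf u_0+\operatorname{Re}\sum_{\ell=1}^{L}e^{in_\ell t}\mathbf u_\ell,\qquad \mathbf u_0\in\mathbb R^3,\quad\mathbf u_\ell\in\mathbb C^3,\tag{2}$$
with $L\le3$ positive integer frequencies $n_\ell$. Knots of the form (2), for arbitrary $L$, are called Fourier knots [8, 11, 16]. Those having one cosine in each coordinate are the Lissajous knots, which do not include the trefoil [2]. Torus knots are well known to have parametrizations with $L=3$.

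For arbitrary knots, the best result we know is due to Soret and Ville [15], who realize every knot with one, one and two cosines in the three coordinates. Their curves have four frequencies, which is one too many for our purpose. We prove that three frequencies suffice for every knot, and that two give only the unknot. Our curves have two, two and one cosines, so the theorem of [15] is not a special case of ours.

The plan is the following. Section 2 reduces the equations of motion to a single oscillator. Section 3 constructs all knots with three frequencies, and all strongly positive amphicheiral knots with three odd frequencies. Section 4 shows that three frequencies are needed, and that for most knots one of them must be exponentially large. Section 5 contains the classification for C.E.L. and the construction for D.E.L. Section 6 gives an example.

## 2. Equations of motion for centred choreographies of $n$ particles in $\mathbb R^3$

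Let $n\ge2$. Let $J_1,\dots,J_4$ be constant real symmetric $3\times3$ matrices, and let $J_5$ be a real skew-symmetric one. The lagrangian of [14], without its linear terms, is
$$\mathcal L=\sum_j\Big(\tfrac12\dot{\mathbf x}_j^TJ_1\dot{\mathbf x}_j+\tfrac12\mathbf x_j^TJ_2\mathbf x_j+\mathbf x_j^TJ_5\dot{\mathbf x}_j\Big)+\sum_{j\ne k}\Big(\dot{\mathbf x}_j^TJ_3\dot{\mathbf x}_k+\mathbf x_j^TJ_4\mathbf x_k\Big).$$
We put $A=J_1-2J_3$, $C=2J_4-J_2$ and $\mathbf x_s=\sum_j\mathbf x_j$. Throughout the paper, $A$ is assumed positive definite. The system C.E.L. reads
$$A\ddot{\mathbf x}_j-2J_5\dot{\mathbf x}_j+C\mathbf x_j=-2J_3\ddot{\mathbf x}_s+2J_4\mathbf x_s.\tag{3}$$
At distance at least $2N\varepsilon$ from the ends of the time interval, D.E.L. is obtained from (3) by the substitutions
$$\frac{d^2}{dt^2}\to-\Box_{-\varepsilon}\Box_\varepsilon,\qquad\frac d{dt}\to\frac12(\Box_\varepsilon-\Box_{-\varepsilon}).\tag{4}$$
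We consider only this interior equation.

A *choreography* is a solution $\mathbf x_j(t)=\mathbf u(t+jT/n)$ where $\mathbf u$ is $T$-periodic. We call it *centred* if $\mathbf x_s$ is constant. It is *of type* $K$ if $\mathbf u:\mathbb R/T\mathbb Z\to\mathbb R^3$ is a smooth embedding with knot type $K$. In that case there are no collisions. We distinguish a knot from its mirror image. We shall often use the fact that a curve $C^1$-close to an embedding is an embedding of the same type.

**Proposition 2.1.** *If $\mathbf u$ defines a centred choreography of C.E.L., then $\mathbf v=\mathbf u-\mathbf x_s/n$ satisfies*
$$A\ddot{\mathbf v}-2J_5\dot{\mathbf v}+C\mathbf v=0,\tag{5}$$
*and the Fourier coefficients of $\mathbf v$ whose index is a multiple of $n$ vanish. Conversely, a $T$-periodic function with these two properties defines a choreography with $\mathbf x_s=0$. The converse also holds for D.E.L., after the substitutions (4).*

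*Proof.* The right-hand side of (3) does not depend on $j$. Subtracting from (3) its average over $j$ gives (5). Next, $\sum_j\mathbf v(t+jT/n)$ is $n$ times the sum of the harmonics of $\mathbf v$ whose index is a multiple of $n$, so it is zero exactly when these harmonics vanish. Finally, (3) reduces to (5) when $\mathbf x_s=0$. ∎

As in [14], let $\mathcal Q_0$ be the set of roots of $\det(A\lambda^2-2J_5\lambda+C)$. A frequency $\omega$ can occur in a periodic solution of (5) only if $i\omega\in\mathcal Q_0$. Since the polynomial is real of degree six, there are at most three such $\omega>0$.

**Corollary 2.1.** *If $J_5=0$, the type of an embedded centred choreography of C.E.L. is a Lissajous knot. By [2], it has Arf invariant zero, so it is neither a trefoil nor the figure-eight knot.*

*Proof.* In a suitable basis $A$ is the identity and $C$ is diagonal. Each coordinate of a periodic solution of (5) is then a constant or a sinusoid. If one is constant, the curve is planar, hence an unknot, which is a Lissajous knot. ∎

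When $J_5\ne0$ we shall work with the curves
$$\mathbf u_\rho(t)=\big(\cos pt+\rho\cos(qt+\phi),\ \ \sin pt-\kappa\rho\sin(qt+\phi),\ \ \cos(rt+\psi)\big).\tag{6}$$

**Proposition 2.2.** *Let $A$ and $J_5\ne0$ be given, together with $0<p<q<r$ and $\kappa>0$. There exist a positive definite matrix $C$, a number $\Omega>0$ and a matrix $W$ with $\det W>0$ such that $W\mathbf u_\rho(\Omega t)$ solves (5) for all $\rho,\phi,\psi$.*

*Proof.* Composing $A^{-1/2}$ with a rotation, we find a matrix $W_0$ of positive determinant such that $W_0^TAW_0$ is the identity and the only nonzero entries of $2W_0^TJ_5W_0$ are $b>0$ in position $(1,2)$ and $-b$ in position $(2,1)$. We seek $C$ such that $W_0^TCW_0=\operatorname{diag}(\mu_1,\mu_2,\mu_3)$. With $\mathbf v=W_0(x,y,z)^T$, equation (5) becomes
$$\ddot x-b\dot y+\mu_1x=0,\qquad\ddot y+b\dot x+\mu_2y=0,\qquad\ddot z+\mu_3z=0.\tag{7}$$
For $h\neq0$, the pair $(\cos(\omega t+\phi),h\sin(\omega t+\phi))$ solves the first two equations if and only if
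$$\mu_1=\omega^2+b\omega h,\qquad\mu_2=\omega^2+b\omega/h.\tag{8}$$
We want the pairs $(\omega_1,h_1)=(\Omega p,h)$ and $(\omega_2,h_2)=(\Omega q,-\kappa h)$ to give the same $\mu_1,\mu_2$. This means
$$\Omega(q^2-p^2)=bh(p+q\kappa)=b(p+q/\kappa)/h.$$
The second equality determines $h>0$, and the first then determines $\Omega>0$. Formula (8) for the first pair gives $\mu_1,\mu_2>0$. We take $\mu_3=\Omega^2r^2$ and $W=W_0\operatorname{diag}(1,h,1)$. ∎

**Remark 2.1.** The choreographies constructed in [14] are centred. We keep this property as a hypothesis, because a harmonic whose index is a multiple of $n$ does not cancel in $\mathbf x_s$.

## 3. Knots with three frequencies

### 3.1. Preliminaries on rosette braids

We refer to [1] for the braid group $B_p$, its generators $\sigma_1,\dots,\sigma_{p-1}$, and the theorems of Alexander and Markov. We denote by $\beta\mapsto\bar\beta$ the automorphism $\sigma_k\mapsto\sigma_k^{-1}$. The *shadow* of a diagram is the diagram without its over and under information.

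For $l\in\mathbb Z$, let $a_l$ be the product of the commuting generators $\sigma_k$ with $k\equiv l \pmod 2$. Following Lamm [11], let $\mathcal R(p,m)$ be the set of *rosette braids*, obtained from the word $a_1a_2\cdots a_{2m}=(a_1a_2)^m$ by giving each letter $\sigma_k$ an arbitrary exponent $\pm1$.

These words arise as follows. Let $g$ be smooth, even and $2\pi$-periodic, with $g'<0$ on $(0,\pi)$. Consider the graphs of the $p$ functions
$$\xi\mapsto g\big((\xi+2\pi j)/p\big),\qquad j\in\mathbb Z/p\mathbb Z.\tag{9}$$
Two graphs $j\ne j'$ meet exactly when $\xi=l\pi$ with $l\in\mathbb Z$ and $l+j+j'\equiv0\pmod p$. Their slopes are then opposite and nonzero. At $\xi=l\pi$, the double values are the $g(k\pi/p)$ with $0<k<p$ and $k\equiv l\pmod 2$, and exactly $k-1$ graphs pass above $g(k\pi/p)$. The crossings over $\xi=l\pi$ therefore form the shadow of $a_l$.

Two consequences will be useful. First, the shift $\xi\mapsto\xi+2\pi$ permutes the graphs cyclically, so the permutation of $a_1a_2$ is a $p$-cycle. Second, any two strands cross exactly once in $p$ consecutive factors $a_l$. The only positive braid with this property is the half twist $\Delta$, see [4]. Hence
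$$a_{l+1}a_{l+2}\cdots a_{l+p}=\Delta\qquad\text{for all }l.\tag{10}$$

The next statement is due to Lamm [11, Section 1]; see also Manturov [12]. We recall the proof.

**Proposition 3.1.** *If $\beta\in B_p$ has the same permutation as $a_1a_2$, then $\beta\in\mathcal R(p,1+p\ell)$ for all large $\ell$.*

*Proof.* In the shadow of $(a_1a_2)^p$ any two strands cross twice. Choose two strands, and put the others below them at distinct constant heights. The lower strands can then be straightened. According to the signs of the two remaining crossings, we obtain the identity, the standard pure braid generator attached to the chosen strands, or its inverse. So the pure braid $(a_1a_2)^{-1}\beta$ is a product of $\ell$ elements of $\mathcal R(p,p)$ for every large $\ell$. ∎

### 3.2. Crossings of a sum of three harmonic motions

The idea of prescribing crossings with one cosine of high frequency comes from Koseleff and Pecker [10]. That of deforming a shadow to make its crossing times independent comes from Soret and Ville [15], who deform by means of an additional frequency. Here the independence has to be obtained from two frequencies alone.

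We fix coprime integers $2\le p<q$ and put $m=p+q$ and $\phi=\pi/(4p)$. Let $\mathbf w(t)$ be the plane curve formed by the first two coordinates of (6), and let
$$R(\delta)=\frac{\sin p\delta}{\sin q\delta}.$$
This meromorphic function does not vanish at $0$ or $\pi$. Its zeros in $(0,\pi)$ are the simple zeros $k\pi/p$, $0<k<p$. Hence, for small $\rho_0>0$, there are holomorphic functions $\vartheta_1,\dots,\vartheta_{p-1}$ on $|y|<2\rho_0$, with $\vartheta_k(0)=k\pi/p$, whose values at real $y$ are exactly the solutions of $R(\delta)=y$ in $(0,\pi)$. We put $I=[\rho_0/2,\rho_0]$.

**Proposition 3.2.** *Let $\rho_0$ be small enough. For $\kappa$ close to $1$ there are real numbers $\tau_j,c_j$, $0\le j<m$, continuous in $\kappa$ and independent of $\rho$, such that the following holds for all $\rho\in I$.*

1. *The curve $\mathbf w$ is an immersion whose multiple points are transverse double points. It is isotopic to the shadow of the closure of $(a_1a_2)^m\in B_p$.*
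2. *Its double points are reached at the pairs of times $\tau_j\pm\delta_{jk}(\rho)$, where $\delta_{jk}(\rho)=\vartheta_k(c_j\rho)$, $0\le j<m$, $0<k<p$.*
3. *The $|c_j|$ are equal to $1$ if $\kappa=1$, and are pairwise distinct if $\kappa\ne1$.*

*Proof.* 1. Suppose first that $\kappa=1$. In complex notation, $\mathbf w=e^{ipt}(1+\rho e^{-is})$ with $s=mt+\phi$. Let $\theta$ be the polar angle of $\mathbf w$, and put $\xi=m\theta+p\phi$. Then
$$\xi/p=s+(m/p)\arg(1+\rho e^{-is}).$$
For small $\rho$, the right-hand side is an odd increasing diffeomorphism in $s$ which commutes with translation by $2\pi$. Thus $|\mathbf w|=|1+\rho e^{-is}|=g(\xi/p)$, with $g$ as in Section 3.1. Since $m$ is prime to $p$, the radii of the $p$ points of the curve with a given polar angle are the numbers (9). During one turn, $\xi$ increases by $2m\pi$. This proves the assertion for $\kappa=1$. It is stable under $C^1$-small perturbations and $I$ is compact, so it holds for $\kappa$ close to $1$.

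2. Every unordered pair of distinct times modulo $2\pi$ can be written $\tau\pm\delta$ with $0<\delta<\pi$. With $\tau$ taken modulo $2\pi$, the only ambiguity is $(\tau,\delta)\sim(\tau+\pi,\pi-\delta)$. We have
$$\mathbf w(\tau+\delta)-\mathbf w(\tau-\delta)=2\sin(p\delta)\,\mathbf e(\tau)-2\rho\sin(q\delta)\,\mathbf f(\tau),$$
where
$$\mathbf e=(-\sin p\tau,\cos p\tau),\qquad\mathbf f=(\sin(q\tau+\phi),\kappa\cos(q\tau+\phi)).$$
The numbers $\sin p\delta$ and $\sin q\delta$ do not vanish together. So the difference is zero if and only if $\rho\,\mathbf f(\tau)=R(\delta)\mathbf e(\tau)$.

For $\kappa=1$ we have $\det(\mathbf f,\mathbf e)=\sin(m\tau+\phi)$. For $\kappa$ close to $1$, this determinant therefore has exactly $m$ zeros $\tau_j$ modulo $\pi$, close to $(j\pi-\phi)/m$. Define $c_j$ by $\mathbf f(\tau_j)=c_j\mathbf e(\tau_j)$. The remaining equation is $R(\delta)=c_j\rho$.

3. Since $|\mathbf e|=1$, we have
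$$c_j^2=1+(\kappa^2-1)\cos^2(q\tau_j+\phi).$$
At $\kappa=1$ the angles $q\tau_j+\phi$ are equal to $\pi(qj+\frac14)/m$. No sum or difference of two distinct ones lies in $\pi\mathbb Z$, because $q$ is prime to $m$. Their squared cosines are thus distinct, and they remain so for $\kappa$ close to $1$. ∎

We put $\nu=1$ if $m$ is odd, $\nu=2$ if $m$ is even, and $p'=(p-1)/\nu$. When $m$ is even, $p$ and $q$ are odd, so that $R(\pi-\delta)=R(\delta)$ and $\delta_{j,p-k}=\pi-\delta_{jk}$. We now show that there are no other relations.

**Proposition 3.3.** *If $\kappa\ne1$ is close enough to $1$, no nontrivial linear combination of the functions $\delta_{jk}$, $0\le j<m$, $1\le k\le p'$, is constant on $I$.*

*Proof.* We can write $R(\delta)=F(\cos\nu\delta)$, where $F$ is a rational function with $F(1)=p/q$ and $F(\infty)=0$.

We first show that $p/q$ is not a critical value of $F$ and that $F(-1)\ne p/q$. Suppose that $R(\delta)=p/q$ and $R'(\delta)=0$ for some $\delta\in\mathbb C$. The identity $\sin p\delta=R(\delta)\sin q\delta$ and its derivative give
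$$q\sin p\delta=p\sin q\delta,\qquad\cos p\delta=\cos q\delta.$$
The second equation implies $\sin^2p\delta=\sin^2q\delta$. By the first, both sines vanish, so $\delta\in\pi\mathbb Z$. The second equation then yields $\cos\nu\delta=1$. Since $R'(\delta)=-\nu\sin(\nu\delta)F'(\cos\nu\delta)$, it remains to check that $F'(1)\ne0$. This follows from
$$R(\delta)=\frac pq\Big(1+\frac{q^2-p^2}6\delta^2+O(\delta^4)\Big).$$

Let $V\subset\mathbb C$ be the finite set consisting of $0$, $F(\pm1)$ and the finite critical values of $F$. It does not depend on $\kappa$. By Proposition 3.2, for $j\ne j'$ the ratio $c_j/c_{j'}$ tends to $\pm1$ as $\kappa\to1$, without being equal to $\pm1$. We may therefore assume that
$$\frac pq\,\frac{c_j}{c_{j'}}\notin V\qquad\text{for all }j\ne j'.\tag{11}$$

The functions $X_k=\cos\nu\vartheta_k$, $1\le k\le p'$, are distinct local inverses of $F$. Suppose that $\sum\alpha_{jk}\delta_{jk}$ is constant on $I$. By analyticity it is constant near $\rho=0$, and differentiation gives
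$$\sum_{j,k}\alpha_{jk}\frac{c_jX_k'(c_j\rho)}{\sqrt{1-X_k(c_j\rho)^2}}=0.\tag{12}$$
Every term continues analytically along every path in the set $U=\{\rho\in\mathbb C: c_j\rho\notin V\text{ for all }j\}$, whose complement is finite.

Fix $(j_0,k_0)$ and a small $\rho_1\in U$. Join $X_{k_0}(c_{j_0}\rho_1)$ to $1$ by a path which, except at its end, avoids the finitely many $X$ with $F(X)/c_{j_0}\notin U$. Continue (12) along the image of this path under $F/c_{j_0}$. The image ends at $\rho_*=p/(qc_{j_0})$.

By the first step and (11), all the continued functions $X_k(c_j\rho)$ are holomorphic at $\rho_*$, with nonzero derivative, and none takes the value $-1$ there. The one with index $(j_0,k_0)$ takes the value $1$. Those with $j\ne j_0$ do not, by (11). Those with $j=j_0$ and $k\ne k_0$ do not either, because distinct branches remain distinct and $F$ is injective near $1$. Thus the fraction with index $(j_0,k_0)$ in (12) is unbounded as $\rho\to\rho_*$, and all the others are bounded. Hence $\alpha_{j_0k_0}=0$. ∎

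**Theorem 3.1.** *Let $2\le p<q$ be coprime and $m=p+q$. There exist a positive $\kappa\ne1$, phases $\phi,\psi$ and an integer $r_0$ with the following properties.*

1. *If $m$ is odd and $r\ge r_0$ is an integer, then for every $\beta\in\mathcal R(p,m)$ some curve $\mathbf u_\rho$ is an embedding isotopic to the closure of $\beta$.*
2. *If $m$ is even and $r\ge r_0$ is an odd integer, then for every $\beta\in\mathcal R(p,m/2)$ some curve $\mathbf u_\rho$ is an embedding isotopic to the closure of $\beta\bar\beta$.*

*Proof.* Fix $\kappa$ as in Propositions 3.2 and 3.3. Choose $\psi$ outside a countable set, so that $\sin(r\tau_j+\psi)\ne0$ for all $j$ and all integers $r$. Above the double point $(j,k)$, the difference between the two heights is
$$-2\sin(r\tau_j+\psi)\,\sin\big(r\delta_{jk}(\rho)\big).\tag{13}$$
By continuity, the letter of $(a_1a_2)^m$ attached to $(j,k)$ does not depend on $\rho\in I$. Neither does the rule giving its exponent from the sign of (13).

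Let $\Phi$ be a nontrivial integer combination of the $\delta_{jk}$ with $k\le p'$. By Proposition 3.3 it is analytic and nonconstant, so it sends Lebesgue measure on $I$ to an absolutely continuous measure. The Riemann–Lebesgue lemma gives $\int_Ie^{ir\Phi(\rho)}d\rho\to0$ as $r\to\infty$. By Weyl's criterion, the image of normalized Lebesgue measure under
$$\rho\mapsto\big(r\delta_{jk}(\rho)\big)_{j,\,k\le p'}\in(\mathbb R/2\pi\mathbb Z)^{mp'}$$
converges weakly to Haar measure. Prescribing the signs of the sines of the coordinates defines finitely many nonempty open subsets of this torus. For all large $r$, each of them is therefore reached. In other words, the signs of (13) for $k\le p'$ can be prescribed arbitrarily by choosing $\rho$.

If $m$ is odd, this accounts for all the crossings and proves the first assertion.

If $m$ is even and $r$ is odd, then $\mathbf u_\rho(t+\pi)=-\mathbf u_\rho(t)$. This symmetry exchanges the double points $(j,k)$ and $(j,p-k)$, and we control one crossing in each such pair. It turns the shadow by $\pi$ and reverses heights. So it sends each letter of $a_l$ to the same letter of $a_{l+m}$, with the opposite exponent. Hence we obtain every word $\beta\bar\beta$ with $\beta\in\mathcal R(p,m/2)$. ∎

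### 3.3. The case of arbitrary knots

**Corollary 3.1.** *Let $n\ge3$ and let $\mathcal K$ be a finite set of knot types. There exist positive integers $p<q<r$, none divisible by $n$, a positive $\kappa\ne1$ and phases $\phi,\psi$ such that every $K\in\mathcal K$ is the type of some $\mathbf u_\rho$. In particular, every knot has a parametrization (2) with three frequencies.*

*Proof.* By Alexander's theorem and stabilization, there is $p\ge2$ with $p\equiv2\pmod n$ such that each $K\in\mathcal K$ is the closure of a braid $\beta_K\in B_p$. The permutation of $\beta_K$ is a $p$-cycle, so after a conjugation it is that of $a_1a_2$. Let $\ell$ be a large multiple of $2n$ and $m=1+p\ell$. By Proposition 3.1, all the $\beta_K$ lie in $\mathcal R(p,m)$.

The integer $m$ is odd. The integer $q=m-p$ is larger than $p$, prime to $p$, and congruent to $-1$ modulo $n$. We apply Theorem 3.1 with a large $r$ not divisible by $n$. ∎

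### 3.4. The case of strongly positive amphicheiral knots

A knot type is *strongly positive amphicheiral* if it is represented by an embedding $\mathbf v:\mathbb R/2\pi\mathbb Z\to\mathbb R^3$ with $\mathbf v(t+\pi)=-\mathbf v(t)$. We need an equivariant form of Alexander's theorem.

**Proposition 3.4.** *Let $K$ be strongly positive amphicheiral. For every large odd $p$, the knot $K$ is the closure of $\beta\bar\beta$ for some $\beta\in B_p$ having the permutation of $a_1a_2$.*

*Proof.* We carry out the sawtooth construction from the proof of [1, Theorem 2.1] inside a half-space. Represent $K$ by an oriented polygon invariant under $\mathbf x\mapsto-\mathbf x$. Moving the vertices in opposite pairs, we may assume that no vertex lies in the plane $z=0$ and that no edge is coplanar with the $z$-axis. We then add as vertices the points where the polygon meets $z=0$. The polar angle is strictly monotone along each edge. Call an edge *bad* if it decreases. The edges $E$ and $-E$ are bad simultaneously.

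Let $E$ be a bad edge in $z\ge0$. For $\mathbf x\in E$, the plane through $\mathbf x$ and the axis meets the polygon in finitely many points. So, for all but finitely many $\mathbf y$ on the positive half-axis, the triangle spanned by $\mathbf y$ and a small neighbourhood of $\mathbf x$ in $E$ meets the polygon only along its base. By compactness we can cut $E$ into segments $E_1,\dots,E_s$ which are the bases of such triangles, with distinct apexes $\mathbf y_1,\dots,\mathbf y_s$. Move each apex slightly beyond the axis in the plane of its triangle, so that $\mathbf y_j$ becomes an interior point.

These triangles lie in distinct planes through $E$, so they meet each other only on $E$. They lie in $z>0$, except possibly for one end of $E$, so they are disjoint from the opposite triangles. We may thus replace all the $\pm E_j$ by the two other sides of their triangles. This preserves the symmetry and the knot type. Since the axis pierces each triangle, the polar angle increases along the new edges. The number of bad edges has dropped by two.

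By induction we reach a symmetric closed braid. After a small symmetric perturbation, its projection on $z=0$ is a diagram, invariant under the half turn combined with switching all crossings. So $K$ is the closure of $\beta\bar\beta$ for some $p$ and some $\beta\in B_p$. The square of the permutation of $\beta$ is a $p$-cycle. Hence this permutation is itself a $p$-cycle, and $p$ is odd.

We can replace $p$ by $p+2$. Indeed, for $\beta'=\beta\sigma_p\sigma_{p+1}$ the braid relations give
$$\beta'\overline{\beta'}=\beta\sigma_p\bar\beta\,\sigma_p^{-1}\sigma_{p+1}^{-1}\sigma_p,$$
and two Markov destabilizations reduce this to $\beta\bar\beta$. Finally, replacing $\beta$ by $\alpha\beta\bar\alpha^{-1}$ conjugates $\beta\bar\beta$ by $\alpha$, and conjugates the permutation of $\beta$ by that of $\alpha$. So this permutation can be made equal to any given $p$-cycle. ∎

**Corollary 3.2.** *The conclusion of Corollary 3.1 about $\mathcal K$ holds for $n=2$, provided that the members of $\mathcal K$ are strongly positive amphicheiral. Consequently, a knot has a parametrization (2) with three odd frequencies if and only if it is strongly positive amphicheiral.*

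*Proof.* Take an odd $p\ge3$ such that Proposition 3.4 provides a braid $\beta_K\in B_p$ for each $K\in\mathcal K$. For large $\ell$, all the $\beta_K$ lie in $\mathcal R(p,1+p\ell)$. Put $m=2(1+p\ell)$. Then $q=m-p$ is odd, larger than $p$ and prime to $p$, and the second part of Theorem 3.1 applies. Conversely, if the frequencies in (2) are odd, then $\mathbf u-\mathbf u_0$ changes sign under $t\mapsto t+\pi$. ∎

**Remark 3.1.** It is asked in [3] whether every strongly positive amphicheiral knot is a Lissajous knot. Corollary 3.2 does not settle this. It shows that the answer is positive if two of the three rectilinear oscillations are allowed to be elliptic.

## 4. Optimality issues

We first show that the number of frequencies cannot be lowered for any nontrivial knot.

**Theorem 4.1.** *An embedding $\mathbb R/2\pi\mathbb Z\to\mathbb R^3$ of the form (2) with at most two frequencies is unknotted.*

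*Proof.* With one frequency the curve is planar. Let $p\ne q$ be the two frequencies. They are coprime, since the curve is injective. Up to translation, the curve is $\Lambda\Gamma$, where $\Gamma(t)=(e^{ipt},e^{iqt})$ and $\Lambda:\mathbb C^2\to\mathbb R^3$ is real-linear.

We begin by proving that, up to mirror image, the knot type depends only on $\{p,q\}$. For $v=(iv_1,iv_2)\in\mathbb C^2$, put $\chi(v)=v_1^q\,\bar v_2^{\,p}$. Every chord and every tangent vector of $\Gamma$ has the form $(ise^{ip\tau},is'e^{iq\tau})$ with $s,s'$ real, so $\chi$ is real on these vectors. The sets
$$\mathcal O_\pm=\{v:\pm\operatorname{Im}\chi(v)>0\}$$
have dense union. Each is connected, because $p$ and $q$ are coprime.

If $\ker\Lambda=\mathbb Rv$ with $v\in\mathcal O_\pm$, then $\Lambda\Gamma$ is an embedding. Up to mirror image, its type depends only on $v$ and is locally constant. It is thus constant on each of $\mathcal O_+$ and $\mathcal O_-$. The two types agree, since $v\mapsto-\bar v$ exchanges these sets and $\overline{\Gamma(t)}=\Gamma(-t)$. Any embedding $\Lambda\Gamma$ is a limit of those just considered. Hence all of them have one type $K(p,q)=K(q,p)$, up to mirror image.

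We compute this type on the curve
$$\big(\cos pt,\ \sin pt+\eta\sin(qt+\phi),\ \cos(qt+\phi)\big),\qquad\phi=\frac\pi{2p},$$
with small $\eta>0$, using cylindrical coordinates $(\varrho,\theta,z)$. At $\eta=0$, its projection on the cylinder $(\theta,z)$ consists of the graphs (9), with $g=\cos$ and $\xi=q\theta+\pi/2$. The crossings of $a_l$, $1\le l\le2q$, occur at $\theta_l=(l-\frac12)\pi/q$. This shadow persists for small $\eta$, and
$$\varrho=1+\eta\sin(pt)\sin(qt+\phi)+O(\eta^2),\qquad\frac{dz}{d\theta}=-\frac qp\sin(qt+\phi)+O(\eta).$$
At a crossing, the descending strand is therefore the outer one exactly when $\sin\theta_l>0$, that is, when $l\le q$. So the curve is embedded and, up to mirror image, it is the closure of
$$\beta_{p,q}=a_1\cdots a_q\,a_{q+1}^{-1}\cdots a_{2q}^{-1}\in B_p.$$
This holds whichever of $p$ and $q$ is larger.

If $p=1$, the closure is the unknot. Suppose that $2\le p<q$, and recall that $a_l$ depends only on the parity of $l$. By (10), the last $p$ positive factors have product $\Delta$ and the first $p$ negative factors have product $\Delta^{-1}$. Cancelling them gives $\beta_{p,q}=\beta_{p,q-p}$. Thus $K(p,q)=K(p,q-p)$, and we conclude by symmetry and induction on $p+q$. ∎

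Next we bound the number of knots with given frequencies. For Lissajous knots such a bound is proved in [3]. We use two classical results.

- An irreducible projective variety of dimension $e$ and degree $D$ has a Chow form [7, Chapter 3]. This is a nonzero polynomial of degree $(e+1)D$ in the coefficients of $e+1$ linear forms, which vanishes when these forms have a common zero on the variety.
- By Milnor's theorem [13], the real zero set of a polynomial of degree $D$ in $s$ variables has at most $D(2D-1)^{s-1}$ connected components.

**Theorem 4.2.** *The embeddings (2) with at most three frequencies, all at most $M$, represent $O(M^{41})$ knot types.*

*Proof.* By Theorem 4.1, it suffices to treat each triple $p<q<r\le M$ with $\gcd(p,q,r)=1$. Up to translation the curve is $\Lambda\Gamma$, where $\Lambda$ is a real $3\times6$ matrix and
$$\Gamma(t)=(\cos pt,\sin pt,\cos qt,\sin qt,\cos rt,\sin rt).$$
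The coordinates of $e^{iM(t+t')}(\Gamma(t)-\Gamma(t'))$ are polynomials of degree at most $3M$ in $e^{it}$ and $e^{it'}$. The directions of the chords of $\Gamma$, and by continuity those of its tangents, thus lie in an irreducible subvariety of $\mathbb P^5(\mathbb C)$ of dimension $e\le2$ and degree at most $9M^2$.

Evaluate its Chow form on the first $e+1$ rows of $\Lambda$, and take a nonzero real or imaginary part. We obtain a real polynomial $H$ of degree at most $27M^2$ such that $\Lambda\Gamma$ is an embedding whenever $H(\Lambda)\ne0$. The knot type is constant on each component of $\{H\ne0\}$. By density, these components give all the types that occur.

The set $\{H\neq0\}$ is homeomorphic to $\{(\Lambda,s):sH(\Lambda)=1\}\subset\mathbb R^{19}$, which has $O(M^{38})$ components. There are at most $M^3$ triples. ∎

**Remark 4.1.** The number of knot types with at most $c$ crossings is at least a positive constant times $2^c$, see [5]. Hence the proportion of them that can be drawn with three frequencies not exceeding $2^{c/42}$ tends to $0$. A very large frequency, as in Theorem 3.1, is unavoidable.

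## 5. Knots and choreographies

For D.E.L. we assume that the scale derivative (1) satisfies
$$\sum_j\gamma_j=0,\qquad\sum_jj\gamma_j=1,\qquad\text{and either all }\gamma_j\in\mathbb R\ \text{ or }\ \gamma_{-j}=-\bar\gamma_j\text{ for all }j.\tag{14}$$
The first two conditions are the consistency conditions of [14]. The operators $(\gamma_{-1},\gamma_0,\gamma_1)=(-\frac12+ik,-2ik,\frac12+ik)$, $k\in\mathbb R$, used there satisfy all three.

**Theorem 5.1.** *Let $n\ge2$ and $J_1,J_2,J_3,J_5$ be given, with $J_1-2J_3$ positive definite and $J_5\ne0$.*

1. *For every $J_4$, the embedded centred choreographies of C.E.L. have finitely many knot types. If $n=2$, these types are strongly positive amphicheiral.*
2. *Conversely, let $\mathcal K$ be a finite set of knot types, all strongly positive amphicheiral if $n=2$. There exists a real symmetric $J_4$ such that C.E.L. has a centred choreography of type $K$ for each $K\in\mathcal K$. Moreover, these choreographies have the same period, $2J_4-J_2$ is positive definite, and $\mathcal Q_0$ consists of six distinct commensurable imaginary numbers.*
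3. *Assume (14), and let $\mathcal K$ be as in 2. One can choose $J_4$ in 2 so that, for every small $\varepsilon>0$, there is a real symmetric $J_4(\varepsilon)$ for which D.E.L. has a centred choreography of type $K$ for each $K\in\mathcal K$, with the same period. As $\varepsilon\to0$, $J_4(\varepsilon)$ tends to $J_4$ and these choreographies tend to the classical ones in $C^1$.*

*Proof.* 1. By Proposition 2.1, an embedded centred choreography has the form (2) with $L\le3$, after a change of time unit. If $L\le2$, it is unknotted by Theorem 4.1. If $L=3$, the integers $n_\ell$ are proportional to the three $\omega>0$ with $i\omega\in\mathcal Q_0$, and they have no common factor by injectivity. They are thus determined by the lagrangian, and Theorem 4.2 gives the finiteness. If $n=2$, Proposition 2.1 gives $\mathbf v(t+T/2)=-\mathbf v(t)$.

2. Take $p,q,r,\kappa,\phi,\psi$ from Corollary 3.1 or 3.2. Take $C,\Omega,W$ from Proposition 2.2, and put $J_4=\frac12(C+J_2)$. For each $K\in\mathcal K$ there is $\rho$ such that $W\mathbf u_\rho(\Omega t)$ is a solution of (5) of period $2\pi/\Omega$ and, since $\det W>0$, of type $K$. None of $p,q,r$ is a multiple of $n$, so Proposition 2.1 makes it a centred choreography. Finally, $\mathcal Q_0=\{\pm i\Omega p,\pm i\Omega q,\pm i\Omega r\}$.

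3. We keep the data of part 2. Put $\hat\gamma(\theta)=\sum_j\gamma_je^{ij\theta}$. The two operators in (4) multiply $e^{i\omega t}$ by $-S_\varepsilon(\omega)$ and $iG_\varepsilon(\omega)$ respectively, where
$$S_\varepsilon(\omega)=\frac{\hat\gamma(\omega\varepsilon)\hat\gamma(-\omega\varepsilon)}{\varepsilon^2},\qquad G_\varepsilon(\omega)=\frac{\hat\gamma(\omega\varepsilon)-\hat\gamma(-\omega\varepsilon)}{2i\varepsilon}.$$
The function $S_\varepsilon$ is even and $G_\varepsilon$ is odd. By (14), both are real for real $\omega$, and they tend to $\omega^2$ and $\omega$ as $\varepsilon\to0$. For the discrete version of (7), condition (8) becomes
$$\mu_1=S_\varepsilon(\omega)+bG_\varepsilon(\omega)h,\qquad\mu_2=S_\varepsilon(\omega)+bG_\varepsilon(\omega)/h.$$

Keep $\omega_1=\Omega p$ and $\omega_2=\Omega q$. Requiring that $(\omega_1,h_1)$ and $(\omega_2,h_2)$ give the same $\mu_1,\mu_2$ imposes two real equations on $(h_1,h_2)$. In the limit $\varepsilon=0$ they have the solution $(h,-\kappa h)$, at which their Jacobian determinant is
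$$b^2\omega_1\omega_2\,h^{-2}(\kappa^{-2}-1)\ne0.$$
By the implicit function theorem, they have real solutions $(h_1(\varepsilon),h_2(\varepsilon))$ tending to $(h,-\kappa h)$. These determine $\mu_1$ and $\mu_2$, and we put $\mu_3=S_\varepsilon(\Omega r)$. This defines $J_4(\varepsilon)$, which tends to $J_4$.

The corresponding solutions have the same three frequencies as in part 2, and their coefficients converge. So they converge in $C^1$ and have the required knot types for small $\varepsilon$. By Proposition 2.1 they are centred choreographies of D.E.L. ∎

**Remark 5.1.** System (7) also describes one charged particle in a harmonic trap and a uniform magnetic field. Thus, for any nonzero field, however weak, every finite family of knots is realized by periodic orbits of a single confining trap, all of whose orbits are periodic. By Corollary 2.1 and its proof, this fails without the field.

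## 6. An example of a knotted choreography

The spatial experiment of [14, Section 6] uses the spectrum $\{\pm i,\pm2i,\pm3i\}$ and $J_5=0$. In the basis of Corollary 2.1, one coordinate of such a curve is constant or has a single maximum per period. The curve therefore cannot be knotted.

The same spectrum allows a knot when $J_5\ne0$. Let $J_1$ be the identity, $J_2=J_3=0$, and
$$J_4=\frac12\begin{pmatrix}2&0&0\\0&2&0\\0&0&9\end{pmatrix},\qquad J_5=\frac12\begin{pmatrix}0&1&0\\-1&0&0\\0&0&0\end{pmatrix}.$$
Then (5) is system (7) with $b=1$ and $(\mu_1,\mu_2,\mu_3)=(2,2,9)$. Its characteristic polynomial is $(\lambda^2+1)(\lambda^2+4)(\lambda^2+9)$, and it has the solution
$$x+iy=e^{it}+2e^{-2it},\qquad z=\sin3t.$$
This is a familiar parametrization of the trefoil. Indeed, $x+iy=e^{-2it}(2+e^{3it})$ and $(x^2+y^2,z)=(5+4\cos3t,\sin3t)$. So the curve is embedded in a torus of revolution, and it turns twice around the axis and three times around the core. By Proposition 2.1, it is a centred choreography for every $n\ge4$. In particular, the condition $J_5=0$, stated in [14, Section 6] to be necessary for periodicity, is not needed.

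We end with a question left open by this work. The proof of Theorem 3.1 gives no explicit value of $r_0$, and Remark 4.1 shows that the largest frequency must in general grow at least exponentially with the crossing number $c$. We do not know whether three frequencies of size $e^{O(c)}$ always suffice.
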